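\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vep}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{defn}{\bf Definition}
\newtheorem{rem}{\bf Remark}

\title{\LARGE \bf A short proof of practical stabilization for perturbed integrator chains with unknown bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of a theorem of Chitour, Harmouche and Laghrouche. It concerns a chain of integrators of any length, with a bounded matched disturbance and a control gain lying between two positive constants. An adaptive sliding mode controller, which uses none of these bounds, eventually confines every trajectory to a prescribed neighborhood of the origin. We recover their ultimate bound, with the same constants, from the monotonicity of a single function. The controller is built on a homogeneous feedback and a Lyapunov function which they take from the literature. We obtain such a pair from one sum of squares and Pascal's rule, with no recursive choice of gains and no matrix equation or inequality to solve.
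\end{abstract}

\section{Introduction}

The parameters of a controlled system and the disturbances acting on it are seldom known exactly. Sliding mode control \cite{Utkin} compensates for them by a switching input, and its higher order versions \cite{Levant} bring an output to zero together with several of its derivatives. The model problem is the stabilization of a perturbed chain of integrators.

When bounds on the uncertainty are available, one may start from a finite time stabilizer of the unperturbed chain and a Lyapunov function for it. Hong \cite{Hong} constructs such a pair by adding one integrator at a time, each new gain being taken large enough. Harmouche et al.\ \cite{HLC12} single out a sign condition under which the pair can be used for the perturbed chain. Korobov \cite{Korobov} defines a Lyapunov function implicitly, by means of the inverse of a controllability Gramian; see also Fedorov and Ovseevich \cite{FO}. Polyakov et al.\ \cite{PEP} obtain implicit Lyapunov functions from linear matrix inequalities. Recently, Weng et al.\ \cite{WCM} have used the value function of an optimal control problem, whose regularity they derive from the maximum principle.

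When the bounds are unknown, the gain has to be adapted. Plestan et al.\ \cite{Plestan} let it increase and decrease, which yields convergence to a neighborhood whose size depends on the uncertainty. Chitour, Harmouche and Laghrouche \cite{CHL} proved that the neighborhood can be prescribed in advance, for chains of every length, by taking as gain the smaller of the elapsed time and a barrier function. Their proof imports the nominal pair, for instance from \cite{Hong}, and estimates the derivative of the Lyapunov function. It then excludes blow-up by a second differential inequality, distinguishes small from large uncertainties, and in the latter case examines the crossings of a critical level. Related controllers are studied in \cite{LHCOF,COLF}. There too the nominal pair is assumed or imported, and the arrival in the neighborhood and the confinement to it are proved by separate arguments.

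In this paper, we prove the main theorem of \cite{CHL} from first principles, with two simplifications. First, we keep the derivative estimate of \cite{CHL} but replace everything after it by the monotonicity of one function, given in Eq.~\eqref{eq:E}. It yields both boundedness and confinement, with no case distinction and no analysis of crossings. Second, we construct the nominal pair directly. We follow Korobov's idea of an implicit definition, but apply it to an explicit sum of squares, for which the two properties needed come from one instance of Pascal's rule. The controller obtained is of a known type (see Remark~\ref{rem:korobov}); our contribution is the short verification. Beyond calculus, we use only the implicit function theorem and the existence and continuation of Filippov solutions.

Section~\ref{sec:main} contains the statements and their proofs. Section~\ref{sec:ex} writes out the construction for orders one and three, and Section~\ref{sec:concl} concludes.

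\section{Higher Order Sliding Mode Controllers}\label{sec:main}

Fix an integer $r\geq1$. For $z\in\R^r$, write $J_rz=(z_2,\dots,z_r,0)^T$ and $e_r=(0,\dots,0,1)^T$. The perturbed chain of integrators is
\begin{equation}\label{eq:sys}
\dot z=J_rz+\big(\varphi(t)+\gamma(t)u\big)e_r,
\end{equation}
where $\varphi$ and $\gamma$ are measurable and satisfy, for almost every (a.e.) $t\geq0$,
\begin{equation}\label{eq:bounds}
|\varphi(t)|\leq\bar\varphi,\qquad \gamma_m\leq\gamma(t)\leq\gamma_M.
\end{equation}
The positive constants $\bar\varphi,\gamma_m,\gamma_M$ are not available to the controller.

Feedback laws are measurable and locally bounded, and a trajectory is a maximal Filippov solution starting at $t=0$. Thus, for a.e.\ $t$, its velocity is a convex combination of limits of values of the right-hand side at time $t$ and at points tending to $z(t)$. For a measurable and locally bounded right-hand side, a trajectory starts from every point, and a bounded trajectory is defined on all of $\R_+$ \cite[\S7]{Filippov}.

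\begin{defn}\label{def:pract}
A family of feedback laws $u_\vep(z,t)$, $\vep>0$, practically stabilizes System~\eqref{eq:sys} if, for each neighborhood $\mathcal N$ of the origin, there is an $\vep$ such that every closed-loop trajectory lies in $\mathcal N$ from some time on.
\end{defn}

\begin{defn}
Given positive weights $p_1,\dots,p_r$, let $\delta_\tau z=(\tau^{p_1}z_1,\dots,\tau^{p_r}z_r)^T$ for $\tau>0$. A real function $f$ is homogeneous of degree $d$ if $f(\delta_\tau z)=\tau^df(z)$ for all $\tau$ and $z$. A vector field $X$ is homogeneous of degree $d$ if $X(\delta_\tau z)=\tau^d\delta_\tau X(z)$.
\end{defn}

Set $\nu(z)=\max_i|z_i|^{1/p_i}$. Each $z\neq0$ is the image under $\delta_{\nu(z)}$ of a point of the compact set $\{\nu=1\}$. This gives the following familiar fact.
\begin{itemize}
\item[(H)] If $f$ is homogeneous of degree $d$ and continuous on $\R^r\setminus\{0\}$, then $f/\nu^d$ is bounded on that set. It is also bounded away from zero if $f$ is positive there.
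\end{itemize}
We write $x_+=\max(x,0)$ and $\partial_r=\partial/\partial z_r$. The sign function is multivalued at zero, with $\sgn(0)=[-1,1]$.

\subsection{Adaptive Higher Order Sliding Mode Controller}

We begin with the unperturbed system and its weights.

\begin{defn}\label{def:CI}
The pure chain $(CI)_r$ is the system $\dot z=J_rz+ue_r$. Given $\kappa<0$ and $p>0$ with $p+r\kappa\geq0$, set $p_i=p+(i-1)\kappa$. From now on, homogeneity refers to the weights $p_1,\dots,p_r$.
\end{defn}

This includes the range $p+(r+1)\kappa\in[0,1)$ considered in \cite{CHL}. The adaptive controller is built on a nominal pair $(u_0,V_1)$ of the following kind.

\begin{theorem}\label{th:pair}
Let $r,p,\kappa$ be as in Definition~\ref{def:CI}. There exist a feedback law $u_0:\R^r\to\R$, homogeneous of degree $p_{r+1}$, and a continuous, positive definite, homogeneous function $V_1:\R^r\to\R_+$, of class $C^1$ away from the origin, with the following properties.
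\begin{itemize}
\item[$(i)$] For some $c>0$ and $\alpha\in(0,1)$,
\begin{equation}\label{eq:nominal}
\nabla V_1(z)\cdot\big(J_rz+u_0(z)e_r\big)\leq-cV_1(z)^\alpha,\qquad z\neq0.
\end{equation}
\item[$(ii)$] For $z\neq0$, one has $u_0(z)\partial_rV_1(z)\leq0$, and $u_0(z)=0$ implies $\partial_rV_1(z)=0$.
\end{itemize}
Moreover, $\dot z=J_rz+u_0(z)e_r$ is homogeneous of degree $\kappa$ and globally finite time stable.
\end{theorem}

\begin{rem}
This is Theorem~1 of \cite{CHL}, where it is quoted from earlier work. Item $(ii)$ is the sign condition of \cite{HLC12}. We have written the inequality $\dot V_1\leq-cV_1^\alpha$ in the pointwise form in which \cite{CHL} uses it.
\end{rem}

Let $\vep,k>0$, and let $g:\R_+\to(0,\infty)$ be an increasing $C^1$ function tending to infinity. The controller of \cite{CHL} is
\begin{equation}\label{eq:control}
u_\vep(z,t)=g\big(|u_0(z)|\big)u_0(z)+k\sgn\big(u_0(z)\big)\,\hat\varphi_\vep\big(t,V_1(z)\big),
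\end{equation}
where
\[
\hat\varphi_\vep(t,x)=
\begin{cases}
\min\big(t,F_\vep(x)\big), & 0\leq x<\vep,\\
t, & x\geq\vep,
\end{cases}
\qquad F_\vep(x)=\frac{\vep}{\vep-x}.
\]
The main result is Theorem~2 of \cite{CHL}.

\begin{theorem}\label{th:main}
Let $(u_0,V_1)$ be any pair with the properties listed in Theorem~\ref{th:pair}, let $\vep,k,g$ be as above, and assume \eqref{eq:bounds}. Set
\[
h_m=\min_{x\geq0}\big(\gamma_mg(x)-1\big)x,\qquad
\bar\Phi=\frac{\bar\varphi-h_m}{k\gamma_m},\qquad
\overline V_1=\vep\Big(1-\frac1{\bar\Phi}\Big).
\]
Then every trajectory of System~\eqref{eq:sys} under the feedback \eqref{eq:control} is defined on $\R_+$ and satisfies
\begin{equation}\label{eq:main}
\limsup_{t\to\infty}V_1(z(t))\leq\ell:=\max(0,\overline V_1).
\end{equation}
\end{theorem}

The minimum $h_m$ exists because $g$ tends to infinity. Taking $x=0$ shows that $h_m\leq0$, so that $\bar\Phi>0$ and $\ell<\vep$. The degree $d$ of $V_1$ is positive, since $V_1$ is continuous and positive definite. By (H), the sets $\{V_1<\vep\}$ are therefore bounded and form a basis of neighborhoods of the origin. Hence Theorem~\ref{th:main} gives practical stabilization, with a choice of $\vep$ that does not depend on $\bar\varphi,\gamma_m,\gamma_M$.

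\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proofmain}

We start with the derivative estimate of \cite{CHL}. Let $z\neq0$ and $x=|u_0(z)|$. By Item $(ii)$, $\sgn(u_0)\partial_rV_1=-|\partial_rV_1|$, whichever value is given to $\sgn(0)$. By Item $(i)$, the derivative of $V_1$ along the closed-loop vector field satisfies, for a.e.\ $t$,
\begin{align*}
\dot V_1+cV_1^\alpha&\leq(\varphi+\gamma u_\vep-u_0)\,\partial_rV_1\\
&\leq\big(\bar\varphi-(\gamma_mg(x)-1)x-k\gamma_m\hat\varphi_\vep\big)|\partial_rV_1|
\leq k\gamma_m(\bar\Phi-\hat\varphi_\vep)|\partial_rV_1|.
\end{align*}
If $\ell<V_1<\vep$, then $\vep-V_1<\vep/\bar\Phi$, that is, $F_\vep(V_1)>\bar\Phi$. So $\hat\varphi_\vep\geq\min(t,\bar\Phi)$ on the whole open set $\{V_1>\ell\}$, and
\begin{equation}\label{eq:key}
\dot V_1\leq-cV_1^\alpha+k\gamma_m|\partial_rV_1|\,(\bar\Phi-t)_+\qquad\text{whenever }V_1>\ell.
\end{equation}
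As $V_1$ and $\nabla V_1$ are continuous on that set, Eq.~\eqref{eq:key} is preserved under limits and convex combinations of velocities. It therefore holds a.e.\ along every trajectory.

Put $\theta=p_r/d$. Then $\partial_r(V_1^\theta)$ is homogeneous of degree zero, so by (H) there is a constant $L$ with $|\partial_r(V_1^\theta)|\leq L$ away from the origin. Fix a trajectory and a level $a>\ell$. We claim that
\begin{equation}\label{eq:E}
E(t)=\max\big(V_1(z(t)),a\big)^\theta+\frac{k\gamma_mL}{2}(\bar\Phi-t)_+^2
\end{equation}
is nonincreasing. Since $a>0$, the function $\max(V_1,a)^\theta$ is locally Lipschitz on $\R^r$, and $E$ is locally absolutely continuous. At a.e.\ time with $V_1>a$, Eq.~\eqref{eq:key} multiplied by $\theta V_1^{\theta-1}$ bounds the derivative of the first term of $E$ by $k\gamma_mL(\bar\Phi-t)_+$. When $V_1\leq a$, that term is at its minimum, so its derivative vanishes wherever it exists. The second term has derivative $-k\gamma_mL(\bar\Phi-t)_+$, and the claim follows.

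In particular $V_1^\theta\leq E(0)$, so the trajectory is bounded and is defined on $\R_+$. For $t\geq\bar\Phi$, Eq.~\eqref{eq:key} gives $\dot V_1\leq-ca^\alpha$ as long as $V_1>a$. Hence $E=a^\theta$ at some time, and $V_1\leq a$ from then on. Since $a>\ell$ is arbitrary, Eq.~\eqref{eq:main} is proved. \hfill$\square$

\begin{rem}
Truncating a Lyapunov function, and adding to it the tail of an integrable error, are standard devices. The use of a power of $V_1$ for which $\partial_r$ has degree zero appears in \cite{HOST}.
\end{rem}

\subsection{Proof of Theorem~\ref{th:pair}}\label{sec:proofpair}

For $\lambda>0$ and $z\in\R^r$, define
\begin{equation}\label{eq:w}
w_j=\sum_{i=0}^{j}\binom ji\lambda^iz_{r-i}\quad(0\leq j\leq r-1),\qquad
\sigma(\lambda,z)=\sum_{j=0}^{r-1}w_j,\qquad
q(\lambda,z)=\sum_{j=0}^{r-1}w_j^2.
\end{equation}
The $w_j$ form a triangular system in $z_r,\dots,z_1$ with nonzero diagonal, so $q>0$ for $z\neq0$. Also $\partial_rq=2\sigma$.

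\begin{lemma}\label{lem:pascal}
For all $\lambda>0$, $z\in\R^r$ and $u\in\R$,
\begin{gather}
\nabla_zq\cdot(J_rz+ue_r)=\sigma(2u+\lambda\sigma)-\lambda q,\label{eq:qdot}\\
-q\leq\lambda\,\partial_\lambda q\leq4rq.\label{eq:qlambda}
\end{gather}
\end{lemma}

\begin{proof}
Pascal's rule gives
\begin{equation}\label{eq:pascal}
w_j-w_{j-1}=\sum_{i=1}^{j}\binom{j-1}{i-1}\lambda^iz_{r-i},\qquad1\leq j\leq r-1.
\end{equation}
Differentiate this along $(CI)_r$ with $\lambda$ fixed. As $\dot z_{r-i}=z_{r-(i-1)}$, we get $\dot w_j-\dot w_{j-1}=\lambda w_{j-1}$. Since $\dot w_0=u$, it follows that $\dot w_j=u+\lambda\sum_{i<j}w_i$, and
\[
\dot q=2u\sigma+2\lambda\sum_{i<j}w_iw_j=2u\sigma+\lambda(\sigma^2-q).
\]
This is Eq.~\eqref{eq:qdot}. Next, multiply Eq.~\eqref{eq:pascal} by $j$. As $j\binom{j-1}{i-1}=i\binom ji$, we get $\lambda\,\partial_\lambda w_j=j(w_j-w_{j-1})$, and so
\[
\lambda\,\partial_\lambda q=\sum_{j=0}^{r-1}2jw_j^2-\sum_{j=1}^{r-1}2jw_jw_{j-1}.
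\]
By $2|w_jw_{j-1}|\leq w_j^2+w_{j-1}^2$, the last sum is at most $\sum_{j=0}^{r-1}(2j+1)w_j^2$ in absolute value. This gives Eq.~\eqref{eq:qlambda}.
\end{proof}

Thus the input $u=-\lambda\sigma/2$ makes $q$ decay at rate $\lambda$, and it remains to let $\lambda$ grow as $z$ tends to zero. Set $\beta=-\kappa/(2p_r)$, which lies in $(0,1/2]$ because $p_r+\kappa\geq0$. Put $V_1(0)=u_0(0)=0$ and, for $z\neq0$, define $V_1>0$ and $u_0$ by
\begin{equation}\label{eq:pair}
V_1=q(\lambda,z),\qquad u_0=-\frac\lambda2\,\sigma(\lambda,z),\qquad\text{where }\lambda=V_1^{-\beta}.
\end{equation}
The first equation says that $s=\log V_1$ is a zero of $s\mapsto s-\log q(e^{-\beta s},z)$. By Eq.~\eqref{eq:qlambda}, this map has derivative
\[
D=1+\beta\,\frac{\lambda\,\partial_\lambda q}{q}\in\Big[\frac12,\,2r+1\Big],
\]
so it has exactly one zero on $\R$. By the implicit function theorem, $V_1$ and $u_0$ are smooth away from the origin, and $\nabla V_1=\nabla_zq/D$. With Eq.~\eqref{eq:qdot}, we obtain
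\[
\nabla V_1\cdot(J_rz+u_0e_r)=-\frac{\lambda q}{D}\leq-\frac{V_1^{1-\beta}}{2r+1},
\qquad
\partial_rV_1=\frac{2\sigma}{D}=-\frac{4}{\lambda D}\,u_0.
\]
These are Items $(i)$ and $(ii)$, with $c=1/(2r+1)$ and $\alpha=1-\beta$.

Since $p_{r-i}+i\kappa=p_r$, replacing $(\lambda,z)$ by $(\tau^\kappa\lambda,\delta_\tau z)$ multiplies every $w_j$ by $\tau^{p_r}$. Also $(\tau^{2p_r}V_1)^{-\beta}=\tau^\kappa V_1^{-\beta}$. By uniqueness in Eq.~\eqref{eq:pair}, $V_1$ is homogeneous of degree $2p_r$. Hence $u_0$ has degree $p_r+\kappa=p_{r+1}\geq0$, and the closed-loop vector field has degree $\kappa$. By (H), $V_1$ is continuous at the origin and $u_0$ is locally bounded. Finally, by Item $(i)$, $V_1^\beta$ decreases at rate at least $c\beta$ on every time interval where $z\neq0$, which gives global finite time stability. \hfill$\square$

\begin{rem}\label{rem:korobov}
Let $P$ be the symmetric matrix of the quadratic form $\lambda q(\lambda,\cdot)$. Then Eq.~\eqref{eq:qdot} gives $J_r^TP+PJ_r-Pe_re_r^TP=-\lambda P$, the equation studied by Zhou et al.\ \cite{ZDL}. Its positive definite solution is the inverse of an exponentially weighted Gramian, so Eq.~\eqref{eq:pair} is an instance of Korobov's method \cite{Korobov}. Bounds on $\partial_\lambda P$ in terms of $P$, of which Eq.~\eqref{eq:qlambda} is a crude form, are the subject of \cite{LZ}. The coordinates \eqref{eq:w} allow the proof to do without this theory.
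\end{rem}

\subsection{Bounds for the controller and the convergence time}

The function $E$ also gives quantitative estimates, which correspond to Lemma~1 and Proposition~1 of \cite{CHL}.

\begin{proposition}\label{prop:time}
Under the assumptions of Theorem~\ref{th:main}, with $\theta$ and $L$ as in Section~\ref{sec:proofmain}, set
\[
B=\max\big(V_1(z(0)),\ell\big)^\theta+\frac{k\gamma_mL}{2}\bar\Phi^2,\qquad
T=\bar\Phi+\frac{B^{(1-\alpha)/\theta}}{c(1-\alpha)},\qquad
U=\sup_{V_1\leq\ell}|u_0|.
\]
Then $V_1(z(t))^\theta\leq B$ for all $t\geq0$. For $t\geq T$, one has $V_1(z(t))\leq\ell$ and
\[
|u_\vep(z(t),t)|\leq Ug(U)+k\max(1,\bar\Phi).
\]
\end{proposition}

\begin{proof}
The first bound follows from $V_1^\theta\leq E(0)$ as $a$ decreases to $\ell$. Suppose that $V_1(z(t))>a>\ell$ for some $t\geq T$. Since $E$ is nonincreasing, $V_1>a$ on all of $[\bar\Phi,t]$. By Eq.~\eqref{eq:key}, $V_1^{1-\alpha}$ then decreases at rate at least $c(1-\alpha)$ on this interval, starting from at most $B^{(1-\alpha)/\theta}$. This contradicts $V_1(z(t))>0$. The bound on $u_\vep$ follows from $F_\vep(\ell)=\max(1,\bar\Phi)$.
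\end{proof}

For the pair \eqref{eq:pair}, one has $\theta=1/2$ and $|\partial_r\sqrt{V_1}|=|\sigma|/(D\sqrt q)\leq2\sqrt r$. One may thus take $L=2\sqrt r$ and $T=\bar\Phi+(2r+1)B^{2\beta}/\beta$.

\section{Examples}\label{sec:ex}

We write out the pair \eqref{eq:pair} for the two orders simulated in \cite{CHL}.

\subsection{First order system}

For $r=1$, one has $w_0=z_1$, so that
\[
V_1=z_1^2,\qquad u_0=-\frac12|z_1|^{1-2\beta}\sgn(z_1)\quad(z_1\neq0).
\]
The limiting case $p+\kappa=0$ gives $\beta=1/2$ and a relay.

This example also explains why Proposition~\ref{prop:time} has the exponent $\theta$ where \cite{CHL} has $1-p_{r+2}$. Take $\varphi\equiv\bar\varphi$ and $\gamma\equiv1$. For $t<\bar\varphi/(2k)$ and small $z_1>0$, the closed loop satisfies $\dot z_1\geq\bar\varphi/4$, that is, $\dot V_1\geq\bar\varphi V_1^{1/2}/2$. If $p=1$ and $\kappa=-1/8$, then $p_{r+2}=3/4$, and this is incompatible with the intermediate estimate $\dot V_1\leq-cV_1^\alpha+C_1V_1^{p_{r+2}}$ of \cite[Eq.~(9)]{CHL}. The last exponent there should be $1-\theta$. The statement of Theorem~\ref{th:main} is not affected.

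\subsection{Third order system}

For $r=3$, $p=1$ and $\kappa=-1/4$, one has $\beta=1/4$. For $z\neq0$, $V_1$ is the unique positive solution of
\[
V_1=z_3^2+\big(z_3+V_1^{-1/4}z_2\big)^2+\big(z_3+2V_1^{-1/4}z_2+V_1^{-1/2}z_1\big)^2,
\]
and
\[
u_0=-\frac12\big(3V_1^{-1/4}z_3+3V_1^{-1/2}z_2+V_1^{-3/4}z_1\big).
\]
Along the pure chain, this feedback gives $\dot V_1\leq-V_1^{3/4}/7$.

\section{Conclusions}\label{sec:concl}

This paper has given a self-contained proof of the practical stabilization theorem of \cite{CHL}, for chains of any length under the bounds \eqref{eq:bounds} and with the original ultimate bound. For every nominal pair as in Theorem~\ref{th:pair}, the closed loop is governed by the single nonincreasing function \eqref{eq:E}. The existence of such a pair reduces to the binomial identity \eqref{eq:pascal}.

\end{document}
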